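# Learned Variance and the Optimal Robustness Margin of Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how robust the encoder of a variational autoencoder (VAE) can be at a given reconstruction error. Call $R$ a latent margin if, at every input, perturbations of norm $R$ move the diagonal Gaussian posterior by at most a fixed amount in total variation. For every data distribution with a density on a closed $n$-dimensional manifold, and every latent dimension $k$, the largest margin compatible with a small reconstruction error $r$ is of order
$$\frac{r}{\sqrt n}\,\min\Big\{1,\frac kn\Big\}^{3/2}.$$
Fixing the encoder variance, the existing route to *a priori* guarantees, limits the margin to $O(r^{n/k})$ for bounded densities. An input-dependent variance therefore reduces the cost of a bottleneck from exponential to polynomial in $n/k$. The optimum is attained by a simple output layer whose certificate holds before training and for every decoder. The matching upper bound assumes nothing about the architecture.

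## 1 INTRODUCTION

Small input perturbations can redirect the latent code of a VAE (Kingma and Welling, 2014), corrupting both its reconstruction and any task that uses the code (Tabacof et al., 2016; Kos et al., 2018). Barrett et al. (2022) gave the first protection that can be specified before training. They constrain the Lipschitz constants of the encoder and decoder, and obtain an input-independent margin by fixing or bounding the encoder standard deviation. In their experiments, robustness is paid for in reconstruction quality, and the value of the fixed standard deviation matters little.

This leaves two questions. What is the best possible trade-off between robustness and reconstruction? And does the encoder's variance have any essential part in it?

We answer both for robustness of the posterior, which is the target of latent space attacks and the property on which downstream tasks rely. Suppose that $k$ latent coordinates must describe $n>k$ degrees of freedom to accuracy $r$. With fixed variance, a robust encoder has only polynomially many distinguishable posteriors within reach, and its margin collapses like $r^{n/k}$. With input-dependent variance, it can travel between distant codes by widening its posterior, moving, and narrowing again. This puts exponentially many codes within reach. We show that the resulting margin is linear in $r$, even when $k=1$, and we identify its dependence on $n$ and $k$.

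Our contributions are a) an encoder with an *a priori* certificate that places no constraint on the decoder; b) a construction with margin of order $rk^{3/2}/n^2$ for $k\le n$, with a version for arbitrary data; and c) a proof that no diagonal Gaussian encoder does better on smooth data.

## 2 BACKGROUND

### 2.1 VAEs

A VAE consists of an encoder $q_x=\mathcal N(\mu(x),\operatorname{diag}\sigma^2(x))$ on $\mathbb R^k$, defined for all $x\in\mathbb R^d$, and a decoder $g:\mathbb R^k\to\mathbb R^d$. We assume only that $\mu,\sigma,g$ are measurable and that each $\sigma_j>0$. We write $X\sim P$ for the data, $Z\sim q_X$ for the code and $\|\cdot\|$ for the Euclidean norm. The *rate* is $\sup_x\mathrm{KL}(q_x\,\|\,\mathcal N(0,I))$.

**Definition 2.1 (accuracy).** For $\eta\in(0,1)$, a VAE is *$(r,\eta)$-accurate* if $\mathbb P[\|g(Z)-X\|\le r]\ge1-\eta$.

### 2.2 Robustness Of The Encoder

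**Definition 2.2 (latent margin).** For $\tau\in(0,\frac12]$, an encoder has *$\tau$-latent margin* $R$ if $\mathrm{TV}(q_x,q_{x+\delta})\le\tau$ for all $x\in\mathbb R^d$ and all $\|\delta\|\le R$.

Equivalently, no such perturbation changes the probability of any outcome of any procedure applied to $Z$ by more than $\tau$.

This also controls the criterion of Camuto et al. (2021) used by Barrett et al. (2022). There, the $(r,\epsilon)$-robustness margin at $x$ is the radius within which $\mathbb P[\|g(Z')-g(Z)\|\le r]>\epsilon$, for independent $Z\sim q_x$ and $Z'\sim q_{x+\delta}$. Within the latent margin, an attack lowers this probability by at most $\tau$. By Markov's inequality, an $(r,\eta)$-accurate VAE therefore has $(2r,\epsilon)$-robustness margin at least $R$ on all but a $\sqrt\eta$ fraction of the data, for every $\epsilon<1-2\sqrt\eta-\tau$.

### 2.3 The Geometry Of Gaussian Posteriors

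Let $\mathbb H$ be the half-plane $\{(\mu,\sigma):\sigma>0\}$ with the hyperbolic metric $(d\mu^2+d\sigma^2)/\sigma^2$. The Fisher metric of univariate Gaussians is $(d\mu^2+2\,d\sigma^2)/\sigma^2$ (Atkinson and Mitchell, 1981), so it lies between this metric and twice this metric. We view an encoder as a map $\theta=(\mu_j,\sigma_j)_{j\le k}$ into the Riemannian product $\mathbb H^k$, with distance $d_{\mathbb H}$.

## 3 OPTIMALLY ROBUST VAES

Throughout, put
$$\Phi(n,k):=n^{-1/2}\min\{1,k/n\}^{3/2}.$$
The positive constants $c,C$ are universal, and $c_\eta,C_\eta$ depend only on $\eta$.

### 3.1 Certifying A Learned Variance

Give each latent coordinate $j$ a finite codebook $\mathcal C_j\subset\mathbb R$, a floor $\omega_j>0$ and logits $u_j:\mathbb R^d\to\mathbb R^{\mathcal C_j}$. The *codebook encoder* is
$$\lambda_j=\operatorname{softmax}(u_j(x)),\qquad \mu_j=\sum_{m\in\mathcal C_j}\lambda_{jm}m,\qquad \sigma_j^2=\omega_j^2+\sum_{m\in\mathcal C_j}\lambda_{jm}(m-\mu_j)^2. \tag{1}$$
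We say that it has *constant* $L$ if
$$\sum_{j=1}^k\|u_j(x)-u_j(x')\|_\infty^2\le L^2\|x-x'\|^2\quad\text{for all }x,x'. \tag{2}$$

**Theorem 1 (Certificate).** *A codebook encoder with constant $L$ satisfies $\mathrm{TV}(q_x,q_{x+\delta})\le L\|\delta\|$, and so has $\tau$-latent margin $\tau/L$. If $L\|\delta\|\le\frac12$, then also $\mathrm{KL}(q_x\|q_{x+\delta})\le3L^2\|\delta\|^2$.*

*Proof.* See Appendix A.1.

The bound does not involve the codebooks or the floors. The mean can move quickly only where the softmax is spread over distant codewords, and there the variance is large enough to conceal the movement.

### 3.2 Attaining A Large Margin

**Theorem 2 (Attainability).** *Let $P$ be supported in a ball of radius $\Lambda$ in $\mathbb R^n$. For all $k\ge1$, $r>0$ and $\eta\in(0,1)$, there is an $(r,\eta)$-accurate VAE whose encoder is a codebook encoder with constant*
$$L\le\frac{C_\eta}{r\,\Phi(n,k)}$$
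*and rate at most $C_\eta n\log(2+\Lambda\sqrt n/r)$. If $k\ge5$, it also satisfies $\mathbb E\|g(Z)-X\|^{5/2}\le r^{5/2}$.*

*Proof.* See Appendix A.2.

The margin does not depend on $\Lambda$, although the number of codes needed grows without bound as $\Lambda/r$ increases.

Each latent coordinate describes a projection of dimension $b\approx n/k$ to accuracy $s\approx r/\sqrt k$, by naming a cell of a random partition. A typical point lies about $s/b$ from the boundary of its cell. Neighboring cells have $e^{O(b)}$ different codes, which are at hyperbolic distance $O(b)$ from one another. A speed of $b^2/s$ therefore suffices. Coarser partitions require longer journeys, but they leave geometrically more room in which to make them.

For data with no smooth structure, the dimension can be replaced by a quantization entropy.

**Corollary 3 (Arbitrary Data).** *Let $P$ be any distribution on $\mathbb R^d$ with $\mathbb E\operatorname{dist}(X,Q)^2\le r^2$ for some set $Q$ of at most $e^n$ points, where $n\ge1$. For every $k\ge5$, some VAE with a codebook encoder has $\mathbb E\|g(Z)-X\|^2\le Cr^2$ and $\tau$-latent margin $c\,\tau r\,\Phi(n,k)$.*

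*Proof.* See Appendix A.3.

### 3.3 Bounding The Margin Of Every VAE

**Theorem 4 (Converse).** *Let $P$ have a density $p\in W^{1,1}(\mathbb R^n)$, and put $J=\int\|\nabla p\|$. If $r\le c_\eta n/J$, then every $(r,\eta)$-accurate VAE with $\tau$-latent margin $R$ satisfies*
$$R\le C_\eta\,\tau r\,\Phi(n,k).$$

*Proof.* See Appendix A.4.

The isoperimetric inequality says that an observation which locates $X$ well must be sensitive to $X$. Applied directly to $Z$, it gives only $R\lesssim r\sqrt k/n$ for $k<n$. We apply it instead to a blurred version of the posterior, whose log-scale is randomized over a window of length $n/k$. Blurring divides the sensitivity by $n/k$ and discards only $O(n)$ nats. In $n$ dimensions, that loss costs a constant factor in accuracy.

For $P=\mathcal N(0,I_n)$ we have $J\le\sqrt n$, so the theorem applies up to $r=c_\eta\sqrt n$. At that accuracy $e^{O(n)}$ quantization points suffice. Hence Corollary 3 is also sharp.

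### 3.4 The Optimal Margin

Let $R^*(r)$ be the supremum of the $\tau$-latent margins of all $(r,\eta)$-accurate VAEs with latent dimension $k$.

**Theorem 5 (Optimal Margin).** *Let $P$ have a density with respect to volume on a smooth compact $n$-dimensional submanifold $\mathcal M\subset\mathbb R^d$ without boundary. There is $r_0=r_0(P,\eta)>0$ such that, for all $r\le r_0$, $k\ge1$ and $\tau\in(0,\frac12]$,*
$$c_\eta\,\frac{\tau r}{\sqrt n}\min\Big\{1,\frac kn\Big\}^{3/2}\le R^*(r)\le C_\eta\,\frac{\tau r}{\sqrt n}\min\Big\{1,\frac kn\Big\}^{3/2}.$$
*The lower bound is attained by codebook encoders of rate at most $C_\eta n\log(1/r)$. For $k\ge5$, both bounds hold with universal constants if accuracy is replaced by $\mathbb E\|g(Z)-X\|^2\le r^2$.*

*Proof.* See Appendix A.5.

The ambient dimension, the shape of the manifold and the density affect only $r_0$. Read in the other direction, the theorem gives the robustness–reconstruction curve. For $5\le k\le n$ and small $R/\tau$, the least mean squared error compatible with margin $R$ is of order $n(n/k)^3(R/\tau)^2$.

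### 3.5 The Cost Of Fixing The Variance

A standard covering argument shows that variation in $\sigma$ is indispensable.

**Proposition 6 (Bounded Variance Range).** *Suppose that the support of $P$ has diameter $D$ and that every ball of radius $r$ has probability at most $\beta$. Suppose also that $\sup_x\sigma_j(x)\le\kappa\inf_x\sigma_j(x)$ for each $j$. Then every such $(r,\eta)$-accurate VAE with $\tau$-latent margin $R$ satisfies*
$$1-\eta\le\beta\,\kappa^k(2+D/R)^k.$$

*Proof.* See Appendix A.6.

For a bounded density on $\mathcal M$ we have $\beta=O(r^n)$, so a fixed variance forces $R=O(r^{n/k})$. For uniform data in the unit ball and $r=\frac12$, it forces $R\le C_\eta2^{-n/k}$ once $n/k$ is large. Theorem 2 gives order $k^{3/2}/n^2$ in the same setting.

The rate $r^{n/k}$ also limits the $(r,\epsilon)$-margin certified by Theorem 3 of Barrett et al. (2022). For an $a$-Lipschitz decoder and a $b$-Lipschitz mean, their bound is at most $r/(ab)$, and is positive only if $\|\sigma\|\le2r/a$. Accuracy then puts a constant fraction of the data within $O(r)$ of $g(\mu(\mathcal M))$. This set is covered by $O((1+ab/r)^k)$ balls of radius $r$, so $r/(ab)=O(r^{n/k})$.

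## 4 IMPLEMENTATION

To obtain $\tau$-latent margin $R$, set $L=\tau/R$, enforce (2), and replace the usual mean and variance layers by (1). The codebooks, floors and decoder are trained without constraints. The posterior remains a diagonal Gaussian, so reparameterization and the closed-form KL term are unchanged.

Condition (2) holds if all logits are outputs of one $L$-Lipschitz network, such as those of Anil et al. (2019). It also holds if the output of a 1-Lipschitz network is split into $k$ blocks and each logit is an $L$-Lipschitz function of its own block. Our constructions have the second form. Norm-constrained networks approximate all these maps on compact sets (Goujon, 2026; Murari et al., 2026).

Little is lost by using (1). Given any $L$-Lipschitz $\theta:\mathbb R^d\to\mathbb H^k$, take
$$u_{jm}=-2\log\frac{\sigma_j^2+(m-\mu_j)^2}{\sigma_j},\qquad m\in\mathbb R.$$
The logarithm has hyperbolic gradient of norm one, so (2) holds with constant $2L$. The softmax over $m$ is a Student distribution with mean $\mu_j$ and variance $\sigma_j^2$. Discretizing $m$ and letting $\omega_j\to0$ recovers $\theta$ uniformly on compact sets.

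## 5 RELATED WORK

**Robustness In VAEs.** Cemgil et al. (2020) and Willetts et al. (2021) improve robustness empirically, and Khan and Storkey (2023) study it through a pullback metric. Camuto et al. (2021) assess trained models, while Barrett et al. (2022) give guarantees before training. These works do not determine the optimal margin.

**Certification With Input-Dependent Noise.** Certifying everything downstream of a noise layer goes back to Lecuyer et al. (2019). Súkeník et al. (2022) show that the single variance used in randomized smoothing can vary only slowly in high dimension. Our variances are separate for each coordinate and sit in a bottleneck. The conditions on $\mu$ and $\log\sigma$ behind Theorem 1 are those of smooth sensitivity (Nissim et al., 2007). The distance-based logits in Appendix A.2 follow the inverse sensitivity mechanism (Asi and Duchi, 2020).

**Stable Compression.** Cohen et al. (2022) relate Lipschitz autoencoders to covering numbers. We borrow their use of dimension reduction and extension in Corollary 3. Kvalheim and Sontag (2024) show that continuous autoencoders can succeed outside a small exceptional set.

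**Geometric Tools.** The capacity of hyperbolic space to hold trees is well known (Sarkar, 2011), as is its connection with Gaussian embeddings (Tifrea et al., 2019). Our partitions use the ball carving of Charikar et al. (1998). The converse is related to Bayesian Cramér–Rao bounds (Aras et al., 2019), and its blurring step resembles averaging along rays in a tree (Yu, 2000). To our knowledge, the encoder (1) as a certificate and the matching bounds of Theorem 5 are new.

## 6 CONCLUSION

For diagonal Gaussian encoders, a bottleneck costs the compression ratio to the power $3/2$ in latent margin. A certified encoder attains this, and it must use a variance that depends strongly on the input.

The results are theoretical and have limits. The constants are not optimized. Our codebooks have size exponential in $n/k$, and we do not show that training finds them or that decoding is efficient. The converse concerns the latent margin, so it does not bound the $(r,\epsilon)$-margin of one particular decoder. It also does not cover full-covariance or hierarchical encoders.

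## References

Anil, C., Lucas, J., and Grosse, R. (2019). Sorting out Lipschitz function approximation. *ICML*.

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.

Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.

Atkinson, C. and Mitchell, A. (1981). Rao's distance measure. *Sankhyā A*, 43.

Barrett, B., Camuto, A., Willetts, M., and Rainforth, T. (2022). Certifiably robust variational autoencoders. *AISTATS*. arXiv:2102.07559.

Camuto, A., Willetts, M., Roberts, S., Holmes, C., and Rainforth, T. (2021). Towards a theoretical understanding of the robustness of variational autoencoders. *AISTATS*.

Cemgil, T., Ghaisas, S., Dvijotham, K., and Kohli, P. (2020). Adversarially robust representations with smooth encoders. *ICLR*.

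Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.

Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Federer, H. and Fleming, W. (1960). Normal and integral currents. *Ann. Math.*, 72.

Goujon, A. (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26.

Khan, A. and Storkey, A. (2023). Adversarial robustness of VAEs through the lens of local geometry. *AISTATS*.

Kingma, D. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

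Kos, J., Fischer, I., and Song, D. (2018). Adversarial examples for generative models. *IEEE Security and Privacy Workshops*.

Kvalheim, M. and Sontag, E. (2024). Why should autoencoders work? arXiv:2310.02250.

Lang, U. and Schroeder, V. (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.*, 7.

Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.

Murari, D., Furuya, T., and Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. Math.*, 60.

Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Sarkar, R. (2011). Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*.

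Súkeník, P., Kuvshinov, A., and Günnemann, S. (2022). Intriguing properties of input-dependent randomized smoothing. *ICML*.

Tabacof, P., Tavares, J., and Valle, E. (2016). Adversarial images for variational autoencoders. arXiv:1612.00155.

Tifrea, A., Bécigneul, G., and Ganea, O.-E. (2019). Poincaré GloVe: hyperbolic word embeddings. *ICLR*.

Willetts, M., Camuto, A., Rainforth, T., Roberts, S., and Holmes, C. (2021). Improving VAEs' robustness to adversarial attack. *ICLR*.

Yu, G. (2000). The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.*, 139.

## A PROOFS

We use five published results.

- **Extension** (Kirszbraun; Lang and Schroeder, 1997). A Lipschitz map from a subset of Euclidean space into a complete CAT(0) space, such as $\mathbb R^m$ or $\mathbb H^k$, extends to the whole space with the same constant.
- **Isoperimetry** (Federer and Fleming, 1960). If $F\in W^{1,1}(\mathbb R^n)$ and $S$ has at most the volume of a ball of radius $\rho$, then $\int_S|F|\le\frac\rho n\int\|\nabla F\|$. This is the sharp $L^1$ Sobolev inequality combined with Hölder's inequality.
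- **Singular values** (Davidson and Szarek, 2001). For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
- **Dimension reduction** (Johnson and Lindenstrauss, 1984). Any $N\ge2$ Euclidean points can be mapped into $\mathbb R^m$, with $m\le C\log N$, so that each distance is multiplied by a factor in $[\frac12,1]$.
- **Isometric embedding** (Nash, 1954). A compact Riemannian $n$-manifold without boundary has a $C^1$ isometric embedding into an arbitrarily small ball of $\mathbb R^{2n+1}$.

### A.1 Proof Of Theorem 1

Interpolate the logits linearly between their values at $x$ and $x+\delta$. Put $v_j=u_j(x+\delta)-u_j(x)$ and $\varepsilon_j=\|v_j\|_\infty$, so that $\sum_j\varepsilon_j^2\le L^2\|\delta\|^2$. Differentiating the softmax gives
$$\dot\mu_j=\mathbb E_{\lambda_j}[(m-\mu_j)v_{jm}],\qquad 2\sigma_j\dot\sigma_j=\mathbb E_{\lambda_j}\big[(m-\mu_j)^2(v_{jm}-\mathbb E_{\lambda_j}v_j)\big].$$
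Hence $|\dot\mu_j|\le\varepsilon_j\sigma_j$ and $|\dot\sigma_j|\le\varepsilon_j\sigma_j$.

The Fisher information along the path is $\sum_j(\dot\mu_j^2+2\dot\sigma_j^2)/\sigma_j^2\le3L^2\|\delta\|^2$. By Cauchy–Schwarz, $\int|\dot q|$ is at most its square root. Integrating along the path gives $\mathrm{TV}\le\frac{\sqrt3}2L\|\delta\|$.

Write $(\mu_j,\sigma_j)$ and $(\mu_j',\sigma_j')$ for the endpoints. The same differential inequalities give
$$|\log(\sigma_j/\sigma_j')|\le\varepsilon_j,\qquad|\mu_j-\mu_j'|\le\sigma_j'(e^{\varepsilon_j}-1).$$
The KL divergence in coordinate $j$ is therefore at most
$$\tfrac12(e^{2\varepsilon_j}-1-2\varepsilon_j)+\tfrac12(e^{\varepsilon_j}-1)^2. \tag{3}$$
This is at most $3\varepsilon_j^2$ when $\varepsilon_j\le\frac12$. Sum over $j$. ∎

### A.2 Proof Of Theorem 2

**Lemma 7 (One Coordinate).** *Let $b\ge1$ be an integer, $\Lambda,s>0$ and $\alpha\in(0,1)$. There is a random codebook encoder on $\mathbb R^b$ with one latent coordinate, constant at most $C_\alpha b^2/s$ and rate at most $C_\alpha b\log(2+\Lambda/s)$, together with a decoder $h$, such that for all $\|y\|\le\Lambda$ and all integers $t\ge0$,*
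$$\mathbb P[\|h(Z)-y\|>2^ts]\le\alpha(t+1)2^{-t}.$$
*The probability is over both the construction and $Z\sim q_y$.*

*Proof.* Let $\mathcal B$ be the ball of radius $\Lambda$ about the origin, and let $H\ge0$ be the least integer with $2^Hs\ge2\Lambda$. Put
$$\Delta_t=2^ts/4,\qquad\rho_t=(t+1)\frac{\alpha s}{64b},\qquad M=25^b,\qquad B=2M.$$
Note that $\rho_t<\Delta_t$.

*Partitions.* For each $0\le t<H$, fix a maximal $\Delta_t$-separated set $N_t\subset\mathbb R^b$. Draw an infinite sequence of independent uniform centers from the ball of radius $\Lambda+2\Delta_t$. For $y\in\mathcal B$, take the first center within $\Delta_t$ of $y$ and round it to a nearest point $\Pi_t(y)\in N_t$. Almost surely this defines $\Pi_t$ on all of $\mathcal B$, with $\|\Pi_t(y)-y\|\le2\Delta_t$.

Call $y$ *$t$-padded* if $\Pi_t$ is constant on the points of $\mathcal B$ within $\rho_t$ of $y$. This holds whenever the first center within $\Delta_t+\rho_t$ of $y$ is within $\Delta_t-\rho_t$ of $y$. Thus
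$$\mathbb P[y\text{ is not }t\text{-padded}]\le1-\Big(\frac{\Delta_t-\rho_t}{\Delta_t+\rho_t}\Big)^b\le\frac{2b\rho_t}{\Delta_t}=\frac\alpha8(t+1)2^{-t}. \tag{4}$$

*Codes.* By comparing volumes, each point of $N_t$ has at most $M-1$ others within $12\Delta_t$. Color $N_t$ greedily with $\{0,\dots,M-1\}$ so that such pairs have different colors. Let $c_t(y)$ be the color of $\Pi_t(y)$, and put $c(y)=\sum_{t<H}B^tc_t(y)$. For $y,y'\in\mathcal B$ the following hold.

(a) If $0\le t\le H$ and all digits at levels $\ge t$ agree, then $\|y-y'\|\le4\Delta_t=2^ts$.

This is clear for $t=H$. If it holds at level $t+1$, then $\|\Pi_t(y)-\Pi_t(y')\|\le8\Delta_t+4\Delta_t$. Equal colors force $\Pi_t(y)=\Pi_t(y')$, which gives the claim at level $t$.

(b) If $t$ is the highest level at which the digits differ, then $B^t/2\le|c(y)-c(y')|<B^{t+1}$.

This holds because the lower digits contribute at most $(M-1)(B^t-1)/(B-1)\le B^t/2$.

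*Encoder.* Take the codebook $c(\mathcal B)$, the floor $\omega^2=\alpha/128$, and the logits
$$u_m(y)=-L_0\operatorname{dist}(y,c^{-1}(m)),\qquad L_0=\frac{K\log B}{\rho_0},\qquad K=3+\log\frac{256}\alpha.$$
These are defined on all of $\mathbb R^b$ and are $L_0$-Lipschitz, with $L_0\le C_\alpha b^2/s$.

Fix $y\in\mathcal B$. Let $I\ge0$ be the least integer such that $y$ is $t$-padded for all $I\le t<H$. By (4), $\mathbb P[I=i]\le\frac\alpha4\,i\,2^{-i}$ for $i\ge1$.

Since $u_{c(y)}(y)=0$, we have $\lambda_m\le e^{u_m(y)}$. Suppose that the highest digit in which $m$ differs from $c(y)$ is at a level $t\ge I$. Padding then gives $\lambda_m\le e^{-L_0\rho_t}=B^{-K(t+1)}$. There are at most $B^{t+1}$ such codewords, and each is within $B^{t+1}$ of $c(y)$. Over all $t\ge I$, their contribution to $\sum_m\lambda_m(m-c(y))^2$ is at most
$$\sum_{t\ge0}B^{(3-K)(t+1)}\le2B^{3-K}\le\alpha/128.$$
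The remaining codewords contribute at most $B^{2I}$, and nothing if $I=0$. Conditionally on the construction, therefore,
$$\mathbb E(Z-c(y))^2=\omega^2+\sum_m\lambda_m(m-c(y))^2\le B^{2I}\mathbf 1_{I\ge1}+\alpha/64. \tag{5}$$

*Decoder.* Let $h(z)$ be a point of $c^{-1}(m)$, where $m$ is a codeword nearest to $z$. If $\|h(Z)-y\|>2^ts$, then (a) and (b) give $|m-c(y)|\ge B^t/2$, and hence $|Z-c(y)|\ge B^t/4$. By (5), Chebyshev's inequality and $B\ge50$, this has probability at most
$$\frac\alpha4B^{-2t}+\frac\alpha4\sum_{i\ge1}i\,2^{-i}\min\{1,4^{i-t}\}.$$
The terms of the sum with $i<t$ total at most $t2^{-t}$. Those with $i\ge t$ total $2(t+1)2^{-t}$. The stated bound follows.

*Rate.* Divide the codebook and the floor by $B^H$, and rescale the decoder's argument to match. Then $\mu\in[0,1]$ and $\omega B^{-H}\le\sigma\le1$ at every input. The rate is at most $\frac12+H\log B+\log(1/\omega)\le C_\alpha b\log(2+\Lambda/s)$. ∎

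**Lemma 8 (Redundant Blocks).** *If $k\le5n$, there are $b\le630n/k$ and matrices $A_1,\dots,A_k\in\mathbb R^{b\times n}$ such that, for all $v$ and all $S\subset\{1,\dots,k\}$ with $|S|\ge k/5$,*
$$\sum_{j=1}^k\|A_jv\|^2\le\|v\|^2,\qquad\sum_{j\in S}\|A_jv\|^2\ge\frac{\|v\|^2}{25}.$$

*Proof.* Take $b=\lceil625n/k\rceil$ and $m=kb$, and split an $m\times n$ Gaussian matrix into $k$ blocks of rows. Apply the singular value bound with $t=4\sqrt n$ to every union of at least $k/5$ blocks. The total failure probability is at most $2^{5n+1}e^{-8n}<1$. Since $5\sqrt n\le\sqrt m/5$, all these singular values lie in $[0.24\sqrt m,\,1.2\sqrt m]$ for some realization. Divide by $1.2\sqrt m$. ∎

*Proof of Theorem 2.* Center the ball at the origin. We may assume $k\le5n$, since further coordinates can be set equal to the prior without changing $\Phi$.

Take $s=r/(20\sqrt k)$ and $\alpha=\eta/120$. Encode each $A_jx$ by an independent copy of the encoder in Lemma 7. By the first inequality of Lemma 8, condition (2) holds with
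$$L\le C_\eta b^2/s\le\frac{C_\eta n^2}{rk^{3/2}}\le\frac{C_\eta}{r\,\Phi(n,k)}.$$
The rates of the coordinates add, which gives the stated rate.

Put $f=\lfloor2k/5\rfloor$. Given $z$, let $\operatorname{res}(x)$ be the $(f+1)$-th largest of the numbers $\|A_jx-h_j(z_j)\|$. Let $g(z)$ be a measurably chosen minimizer of $\operatorname{res}$ over the ball. For at least $k-2f\ge k/5$ indices $j$, the residuals of both $X$ and $g(Z)$ are at most $\operatorname{res}(X)$. For these indices, $\|A_j(g(Z)-X)\|\le2\operatorname{res}(X)$. The second inequality of Lemma 8 gives
$$E:=\|g(Z)-X\|\le10\sqrt k\,\operatorname{res}(X).$$

Given $X$, the $k$ residuals of $X$ are independent. Also $\binom k{f+1}\le2^k\le6^{f+1}$. A union bound and Lemma 7 give
$$\mathbb P[E>2^{t-1}r]\le\Big(\frac\eta{20}(t+1)2^{-t}\Big)^{f+1},\qquad t\ge0.$$
In particular, $\mathbb P[E>r]\le\eta/20$. If $k\ge5$, then $f+1\ge3$, and
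$$\mathbb E[E^{5/2}]\le r^{5/2}\Big(2^{-5/2}+20^{-3}\sum_{t\ge0}(t+1)^32^{-t/2}\Big)\le\tfrac12r^{5/2},$$
because the series is less than $600$.

These bounds are averages over the construction. By Markov's inequality, a realization fails the accuracy requirement with probability at most $1/20$, and fails the moment requirement with probability at most $1/2$. Some realization satisfies both. ∎

### A.3 Proof Of Corollary 3

We may assume $|Q|\ge2$. Apply dimension reduction to get $F:Q\to\mathbb R^m$ with $m\le Cn$. Extend $F$ to a 1-Lipschitz map on $\mathbb R^d$, and make it bounded by projecting onto the convex hull of $F(Q)$. Extend $F^{-1}:F(Q)\to Q$ to a 2-Lipschitz map $G$ on $\mathbb R^m$. Comparing with a point of $Q$ nearest to $x$ gives, for every $y$,
$$\|G(y)-x\|\le2\|y-F(x)\|+3\operatorname{dist}(x,Q).$$
Apply Theorem 2 with $\eta=\frac12$ to the law of $F(X)$. Precompose its encoder with $F$ and postcompose its decoder with $G$. The claim follows from Theorem 1 and $\Phi(m,k)\ge c\,\Phi(n,k)$. ∎

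### A.4 Proof Of Theorem 4

By the triangle inequality along a segment, $\tau$-latent margin $R$ implies $\frac12$-latent margin $\lfloor1/(2\tau)\rfloor R\ge R/(4\tau)$. It therefore suffices to treat $\tau=\frac12$.

**Step 1: Making the encoder Lipschitz.** For two univariate Gaussians, put
$$U=\frac{\sigma^2+\sigma'^2}{2\sigma\sigma'}\ge1,\qquad V=\frac{(\mu-\mu')^2}{\sigma^2+\sigma'^2}.$$
Their hyperbolic distance satisfies $\cosh d_{\mathbb H}=U(1+V)$. Their affinity is $\int\sqrt{qq'}=(U^2e^V)^{-1/4}$, and $U(1+V)\le U^2e^V$. The affinity is multiplicative over coordinates and is at least $1-\mathrm{TV}$. So if two diagonal Gaussians have $\mathrm{TV}\le\frac12$, their coordinate distances $d_j$ satisfy
$$1+\tfrac12\sum_jd_j^2\le\prod_j\cosh d_j\le16.$$
Their distance in $\mathbb H^k$ is thus less than $6$. It follows that $d_{\mathbb H}(\theta(x),\theta(x'))\le6\lceil\|x-x'\|/R\rceil$.

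On a maximal $R$-separated subset of $\mathbb R^n$, the map $\theta$ is therefore $(12/R)$-Lipschitz. Extend this restriction to a $(12/R)$-Lipschitz map $\tilde\theta:\mathbb R^n\to\mathbb H^k$, with posteriors $\tilde q_x$. Every $x$ is within $R$ of the subset, so $d_{\mathbb H}(\theta(x),\tilde\theta(x))\le18$.

Along a hyperbolic geodesic of length $d_j$, the differential inequalities of Appendix A.1 hold with $\varepsilon_j=d_j$. Hence so does (3), which is at most $Cd_j^2$ for $d_j\le18$. This gives $\mathrm{KL}(q_x\|\tilde q_x)\le C$ for all $x$.

Let $E_x=\{z:\|g(z)-x\|\le r\}$ and $a=\mathbb E[\tilde q_X(E_X)]$. Data processing, applied to the event of successful reconstruction, gives $(1-\eta)\log(1/a)-\log2\le C$. Thus $a\ge a_\eta$ for some $a_\eta>0$ depending only on $\eta$. From now on, $\mu_j$ and $\sigma_j$ denote the coordinates of $\tilde\theta$.

**Step 2: An isoperimetric bound.** Let $W$ have conditional density $\ell(w|x)=\psi(w|\tilde\theta(x))$, where $\psi$ is $C^1$ in $\theta$. Suppose that the Fisher information matrix of $\psi$, in the orthonormal frame $(\sigma_j\partial_{\mu_j},\sigma_j\partial_{\sigma_j})_j$, is at most $\gamma^2$ times the identity.

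Almost everywhere, $D\tilde\theta$ has operator norm at most $12/R$ and rank at most $\min\{2k,n\}$. The chain rule gives
$$\mathbb E\|\nabla_x\log\ell(W|X)\|\le\frac{12\gamma}R\sqrt{\min\{2k,n\}}.$$
Let $S(w)$ be sets with at most the volume of a ball of radius $\rho$. Apply isoperimetry to $x\mapsto p(x)\ell(w|x)$, which belongs to $W^{1,1}$ for almost every $w$, and integrate over $w$:
$$\mathbb P[X\in S(W)]\le\frac\rho n\Big(J+\frac{12\gamma}R\sqrt{\min\{2k,n\}}\Big). \tag{6}$$

If $k\ge n$, take $W\sim\tilde q_X$, $\gamma=\sqrt2$, and $S(w)$ the ball of radius $r$ about $g(w)$. The left side of (6) is at least $a_\eta$. When $rJ/n\le a_\eta/2$, we obtain $R\le C_\eta r/\sqrt n$, as required.

**Step 3: Blurring the posterior.** Now let $k<n$ and $T=n/k$. Let $\varphi(v)=2\sin^2(\pi v)\mathbf 1_{[0,1]}(v)$. This is a $C^1$ probability density with $\int\varphi'^2/\varphi=4\pi^2$. Draw independent $\xi_j,\zeta_j\sim\varphi$, and define $W=(t_j,y_j)_{j\le k}$ by
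$$t_j=\log\sigma_j+T(1+\xi_j),\qquad y_j=\mu_j+e^{t_j}\zeta_j.$$
The density of the $j$-th pair is
$$\frac1T\,\varphi\Big(\frac{t_j-\log\sigma_j}T-1\Big)\,e^{-t_j}\varphi\big((y_j-\mu_j)e^{-t_j}\big).$$
Its scores along $\sigma_j\partial_{\sigma_j}$ and $\sigma_j\partial_{\mu_j}$ are
$$-\frac1T\frac{\varphi'}\varphi(\xi_j)\qquad\text{and}\qquad-e^{-T(1+\xi_j)}\frac{\varphi'}\varphi(\zeta_j).$$
All $2k$ scores are centered and uncorrelated. Since $e^{-T}\le1/T$, we may take $\gamma=2\pi/T$.

**Step 4: The blurred posterior still locates the input.** Let $\nu_w=\bigotimes_j\mathcal N(y_j,2e^{2t_j})$. We have $\sigma_j\le e^{t_j}\le e^{2T}\sigma_j$ and $(z_j-y_j)^2\le2(z_j-\mu_j)^2+2e^{2t_j}$. In coordinate $j$, the ratio of the density of $\tilde q_X$ to that of $\nu_W$ is therefore
$$\frac{\sqrt2e^{t_j}}{\sigma_j}\exp\Big(\frac{(z_j-y_j)^2}{4e^{2t_j}}-\frac{(z_j-\mu_j)^2}{2\sigma_j^2}\Big)\le\sqrt2\,e^{2T+1/2}\le e^{3T}.$$
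Hence $\tilde q_X\le e^{3n}\nu_W$ almost surely. Define
$$S(w)=\{x:\nu_w(E_x)\ge\tfrac12a_\eta e^{-3n}\}.$$
With probability at least $a_\eta/2$ we have $\tilde q_X(E_X)\ge a_\eta/2$, and then $X\in S(W)$.

By Fubini's theorem, $\int\nu_w(E_x)\,dx$ is the volume of a ball of radius $r$. By Markov's inequality, $S(w)$ has at most the volume of a ball of radius $\rho=2e^3r/a_\eta$. Now (6) gives
$$\frac{a_\eta}2\le\frac{2e^3r}{a_\eta n}\Big(J+\frac{24\pi\sqrt{2k}}{RT}\Big).$$
If $r\le c_\eta n/J$, the term containing $J$ is at most $a_\eta/4$. Rearranging gives
$$R\le C_\eta\frac{r\sqrt k}{nT}=C_\eta\frac{rk^{3/2}}{n^2}.\qquad∎$$

### A.5 Proof Of Theorem 5

**Upper bound.** Partition $\mathcal M$ into finitely many Borel pieces, each contained in the graph of a 1-Lipschitz map over an $n$-plane. Extend these maps to their whole planes. Each piece then lies in the image of a $\sqrt2$-Lipschitz map $G:\mathbb R^n\to\mathbb R^d$ whose left inverse is orthogonal projection onto the plane.

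Conditionally on a piece of positive probability, $X=G(V)$, where $V$ has a density. Fix a smooth compactly supported density within total variation $(1-\eta)/2$ of it. These finitely many densities depend only on $P$ and $\eta$.

An $(r,\eta)$-accurate VAE succeeds with conditional probability at least $1-\eta$ on some piece. Precompose its encoder with the corresponding $G$, and project its decoder onto the plane. This gives a VAE on $\mathbb R^n$ with margin $R/\sqrt2$. It is $(r,\frac{1+\eta}2)$-accurate for the smooth density. Theorem 4 applies for all $r$ below a threshold depending only on $P$ and $\eta$.

For the mean squared version, note that $\mathbb E\|g(Z)-X\|^2\le r^2$ implies $(2r,\frac14)$-accuracy.

**Lower bound.** Choose $\varepsilon_0>0$ such that points $x,x'\in\mathcal M$ with $\|x-x'\|\le\varepsilon_0$ have geodesic distance at most $2\|x-x'\|$. Let $F:\mathcal M\to\mathbb R^{2n+1}$ be a $C^1$ isometric embedding whose image has diameter at most $\varepsilon_0$. Considering near and far pairs separately shows that $F$ is 2-Lipschitz for the ambient distance. Extend it to $\mathbb R^d$ with the same constant.

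Since $F$ is a $C^1$ isometric embedding of a compact manifold, there is $\varepsilon_1>0$ such that, for $x,x'\in\mathcal M$,
$$\|F(x)-F(x')\|\le\varepsilon_1\quad\Longrightarrow\quad\|x-x'\|\le2\|F(x)-F(x')\|.$$

Apply Theorem 2 to $F(X)$ with accuracy $r/5$, and precompose the encoder with $F$. Since $\Phi(2n+1,k)\ge\Phi(n,k)/9$, Theorem 1 gives the required margin. The rate is at most $C_\eta n\log(1/r)$ for small $r$.

Let $\hat Y$ be the reconstruction of $F(X)$ and put $E=\|\hat Y-F(X)\|$. Decode to a point $\hat X\in\mathcal M$ minimizing $\|F(\hat X)-\hat Y\|$. Then $\|F(\hat X)-F(X)\|\le2E$, so $\|\hat X-X\|\le4E$ whenever $E\le\varepsilon_1/2$. This proves $(r,\eta)$-accuracy for small $r$.

If $k\ge5$, use the same construction with $\eta=\frac12$. The moment bound of Theorem 2 gives
$$\mathbb E\|\hat X-X\|^2\le\frac{16r^2}{25}+\operatorname{diam}(\mathcal M)^2\Big(\frac{2r}{5\varepsilon_1}\Big)^{5/2},$$
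which is at most $r^2$ for small $r$. None of the thresholds on $r$ depends on $k$ or $\tau$. ∎

### A.6 Proof Of Proposition 6

Rescale each latent coordinate so that $1\le\sigma_j\le\kappa$. If two univariate Gaussians have $|\mu-\mu'|>\sigma+\sigma'$, a threshold test shows that their total variation exceeds $\mathbb P[|\mathcal N(0,1)|\le1]>\frac12$. Hence $\mu_j$ changes by at most $2\kappa$ over distance $R$. On the support of $P$, it therefore stays in an interval $I_j$ of length $2\kappa(1+D/R)$.

On this support, the density $q_x(z)$ is bounded by
$$\bar q(z)=\prod_j\frac1{\sqrt{2\pi}}\exp\Big(-\frac{\operatorname{dist}(z_j,I_j)^2}{2\kappa^2}\Big).$$
The $j$-th factor has integral $|I_j|/\sqrt{2\pi}+\kappa\le\kappa(2+D/R)$. Therefore
$$1-\eta\le\int\bar q(z)\,\mathbb P[\|X-g(z)\|\le r]\,dz\le\beta\kappa^k(2+D/R)^k.\qquad∎$$
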